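\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\loss}{\mathrm{Loss}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\ov}{\mathrm{Over}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\sign}{sign}

\title{\textbf{Closing the Gap to Cover's Characterization in Online Linear Optimization: Optimal Tradeoffs via the Convex Order}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-dimensional online linear optimization (OLO) with horizon $T$, Cover's characterization identifies exactly which performance tradeoffs are achievable. Zhang and Ramdas recently used Stein's method to realize every convex Lipschitz tradeoff in constant time per round, with an additive error of $O(\log T)$. We reduce this error to $T^{-m}$ for any fixed $m$, using constant time per round after sublinear preprocessing. Measured against their Gaussian benchmark, our error is $1/\sqrt{8\pi T}+O(1/T)$, which is optimal including the constant.

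We also improve their theorem for gradients of varying scale, without preprocessing. Given bounds $|g_t|\leq b_t\leq 1$, the entire discretization error can be replaced by adding $10$ to the variance of the Gaussian benchmark. If the bounds arrive online under a budget $\sum_tb_t^2\leq V$, the right amount to add is $\Theta(\log V)$. These two results extend to unbounded domains. They rest on comparisons in the convex order, with a smoothing kernel that tracks the fourth cumulant of the remaining game.
\end{abstract}

\section{Introduction}

This paper concerns one-dimensional \emph{online linear optimization} (OLO) with a known horizon $T$. In round $t\in[1:T]$,
\begin{itemize}
\item the algorithm commits to $x_t\in[-1,1]$, based on the past;
\item the adversary, having seen $x_t$, reveals a gradient $g_t\in\R$, and the algorithm pays $g_tx_t$.
\end{itemize}
Write $\loss_T=\sum_{t=1}^Tg_tx_t$ and $s_t=\sum_{i=1}^tg_i$. Let $\calH$ be the class of convex $1$-Lipschitz functions on $\R$. A \emph{performance tradeoff} is a guarantee
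\begin{equation}\label{eq:goal}
\loss_T\leq -h(s_T)+C,\qquad h\in\calH.
\end{equation}
The function $h$ says how much we want to earn from a biased adversary, and $C$ is the price. Equivalently \cite{MO}, the regret $\reg_T(u)=\sum_tg_t(x_t-u)$ is at most $h^*(-u)+C$ for all $u\in[-1,1]$, where $h^*$ is the convex conjugate. We ask how small an efficient algorithm can make $C$.

\subsection{Motivation}

Without computational constraints the answer is classical. Let $R_k$ be a sum of $k$ independent Rademacher variables.

\begin{theorem}[Cover \cite{Cover}]
Against gradients in $\{-1,1\}$, Eq.~\eqref{eq:goal} is achievable if and only if $C\geq\E h(R_T)$.
\end{theorem}

The same holds for gradients in $[-1,1]$ by convexity, see \cite{MA,MO}. However, direct evaluation of the optimal strategy takes $\Theta(T)$ time per round, and exponential time when the rounds have different scales. To our knowledge, the best efficient guarantee for general $h$ is the following, where $Z$ is standard normal.

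\begin{theorem}[Main theorem of Zhang and Ramdas \cite{ZR}]\label{thm:zr}
Let $h\in\calH$. Let $\rho_0\geq\dots\geq\rho_T\geq0$ with $\rho_{T-1}>0$, where $\rho_t$ may depend on $g_1,\ldots,g_{t-1}$, and put $c_t=\rho_{t-1}^2-\rho_t^2$. An algorithm taking $O(1)$ time per round guarantees, for all real gradients,
\begin{equation}\label{eq:zr}
\loss_T\leq-\E h(s_T+\rho_TZ)+\E h(\rho_0Z)+\sum_{t=1}^T\left(\sqrt{\frac2\pi}\,\frac{(g_t^2-c_t)_+}{\rho_{t-1}}+\frac{2c_t|g_t|+|g_t|^3}{\rho_{t-1}^2}\right).
\end{equation}
\end{theorem}

For $|g_t|\leq1$ and $\rho_t=\sqrt{T-t}$, this gives $C=\E h(\sqrt TZ)+O(\log T)$. The lower bound in \cite{ZR} is $\E h(\sqrt TZ)-O(1)$. Two earlier results avoid the logarithm, each at a cost.
\begin{itemize}
\item Greenstreet, Harvey and Portella \cite{GHP} obtain an $O(1)$ error, but only for $h(x)=|x|$.
\item McMahan and Orabona \cite{MO} obtain Gaussian bounds with no error term, but with variance $\frac\pi2T$ in place of $T$. This loses the leading constant.
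\end{itemize}
We determine the optimal error for the whole class $\calH$, and attain it efficiently.

\subsection{Summary of Results}

\paragraph{Quantitative} For bounded gradients, the cost of efficiency is smaller than any power of $1/T$.

\begin{theorem}[Theorems~\ref{thm:main} and \ref{thm:lower}, informal]
Fix $m\geq1$ and assume $|g_t|\leq1$. For every $h\in\calH$, a deterministic algorithm with $o(T)$ preprocessing and $O(1)$ time per round guarantees
\[
\loss_T+h(s_T)\;\leq\;\E h(R_T)+T^{-m}\;\leq\;\E h(\sqrt TZ)+\frac1{\sqrt{8\pi T}}+O\Big(\frac1T\Big).
\]
No algorithm can guarantee less than $\E h(R_T)$, and the constant $1/\sqrt{8\pi}$ is the best possible over $\calH$.
\end{theorem}

The next three results use the computational model of \cite{ZR} and need no preprocessing.
\begin{itemize}
\item \emph{Known scales.} If $|g_t|\leq b_t\leq1$ and $V=\sum_tb_t^2$, we achieve $C=\E h(\sqrt{V+10}\,Z)\leq\E h(\sqrt VZ)+4/\sqrt V$. Only $V$ and $\sum_tb_t^4$ are needed in advance. The number $10$ cannot be lowered below $1/2$.
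\item \emph{Scales revealed online.} If only a budget $V$ is known in advance, the extra variance is $\Theta(\log V)$, with matching upper and lower bounds.
\item \emph{Arbitrary schedules.} Under exactly the hypotheses of Theorem~\ref{thm:zr}, we remove the term $|g_t|^3$ and obtain an error that is no larger in any round of any sequence.
\end{itemize}

\paragraph{Methodological} The analysis in \cite{ZR} charges each round its worst-case approximation error. Errors near the end of the game are then of constant size, although they occur only where $h$ is sharply curved. We pay for each error by slightly increasing the variance of a smoothing kernel. A unit of variance costs only $O(1/\sqrt T)$, whichever round it is spent in. Gaussian kernels need logarithmically many units, mixtures of two Gaussians need constantly many, and binomial kernels need none.

\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:cover} treats the binomial kernel, and Section~\ref{sec:conclusion} concludes. Related works and the proofs of the lower bounds are in the appendix.

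\paragraph{Notation} The variables $\eps,\eps'$ are Rademacher, $U$ is uniform on $[-1,1]$, and $Y$ has density $\frac34(1-y^2)$ on $[-1,1]$. They are independent of each other and of $Z$ and $R_k$. Expectations in loss bounds are over such auxiliary variables only. We write $\phi_v$ for the normal density with mean $0$ and \emph{variance} $v$, and $G_v(y)=\E|y+\sqrt vZ|$. For centered integrable $X,X'$, let
\[
\delta(X,X')=\sup_{x\in\R}\big(\E|x+X|-\E|x+X'|\big)\geq0.
\]
The \emph{convex order} $X\preceq X'$ means $\E f(X)\leq\E f(X')$ for all convex $f$. It is equivalent to $\delta(X,X')=0$ \cite[Section~3.A]{SS}. Up to an affine function, each $h\in\calH$ equals $\int(|x-y|-|y|)\,\nu(\mathrm dy)$, where the measure $\nu=h''/2$ has mass at most $1$. Hence
\begin{equation}\label{eq:delta}
\delta(X,X')=\sup_{h\in\calH}\big(\E h(X)-\E h(X')\big).
\end{equation}

\section{Algorithm}\label{sec:alg}

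\paragraph{Template} Algorithm~\ref{alg} plays a central difference of a smoothed version of $h$. This template is standard \cite{Cover,RSS,MO,GHP}. What is new is the choice of the \emph{kernels} $X_t$, their analysis, and their evaluation.

\begin{algorithm}[ht]
\caption{OLO by kernel smoothing.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $h\in\calH$ and a centered random variable $X_0$. Let $W_0(s)=\E h(s+X_0)$.
\FOR{$t=1,\ldots,T$}
\STATE Choose a scale $b_t>0$ and the law of a centered variable $X_t$. Let $W_t(s)=\E h(s+X_t)$.
\STATE Play $x_t=-\big(W_t(s_{t-1}+b_t)-W_t(s_{t-1}-b_t)\big)/(2b_t)$, then receive $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $W_t\in\calH$, we have $x_t\in[-1,1]$. When $X_t$ is a nondegenerate Gaussian we also allow $b_t=0$, with $x_t=-W_t'(s_{t-1})$.

\paragraph{Kernels} We consider four settings. In (b)--(d), $V_t=V-\sum_{i\leq t}b_i^2$ is the remaining budget. The normalization $b_t\leq1$ is only a choice of units.
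\begin{itemize}
\item[(a)] \emph{Arbitrary schedule.} Given $\rho_t,c_t$ as in Theorem~\ref{thm:zr}, take $b_t=\sqrt{c_t}$ and $X_t=\rho_tZ$.
\item[(b)] \emph{Online scales.} The adversary announces $b_t\in[0,1]$ at the start of round $t$, subject to $\sum_tb_t^2\leq V$ with $V$ known. Take
\[
X_t=\sqrt{v_t}Z,\qquad v_t=V_t+2+\tfrac13\ln(1+V_t).
\]
\item[(c)] \emph{Known scales.} As in (b), but $b_t>0$ and the totals $V=\sum_tb_t^2$ and $\sum_tb_t^4$ are known. Take
\[
X_t=\sqrt{v_t}Z+a_t\eps,\qquad a_t=\Big(\sum_{i>t}b_i^4\Big)^{1/4},\qquad v_t=V_t-a_t^2+9-\frac8{\sqrt{V_t+3}}.
\]
This kernel has the same fourth cumulant as the remaining Rademacher sum $\sum_{i>t}b_i\eps_i$.
\item[(d)] \emph{Unit scales.} Here $b_t=1$ and $V=T$. Take $X_t=R_{T-t}$, evaluated approximately as in Section~\ref{sec:cover}.
\end{itemize}

\paragraph{Computational complexity} Settings (a)--(c) use at most four one-dimensional Gaussian integrals of $h$ per round. This is $O(1)$ time under the convention of \cite{ZR}. Setting (d) uses no integration. There we charge unit cost for an evaluation of $h$, a table lookup, or an elementary operation on real numbers.

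\section{Analysis}\label{sec:analysis}

Like Theorem~\ref{thm:zr}, our bounds hold for all real gradients. In (b)--(d), gradients that exceed their scales are charged through
\[
\ov_T=\sum_{t=1}^T\frac{(g_t^2-b_t^2)_+}{\sqrt{V_t+1}},
\]
which vanishes when $|g_t|\leq b_t$ for all $t$.

\begin{theorem}[Main result; upper bounds on $\loss_T$]\label{thm:main}
For all $h\in\calH$ and $g_1,\ldots,g_T\in\R$, the four settings give the following guarantees.
\begin{itemize}
\item[(a)] We have
\[
\loss_T\leq-\E h(s_T+\rho_TZ)+\E h(\rho_0Z)+\sum_{t=1}^T\left(\frac{(g_t^2-c_t)_+}{\max\{\sqrt{2\pi}\rho_t,\sqrt{c_t}\}}+\frac{c_t^{3/2}\min\{|g_t|,\sqrt{c_t}\}}{2\rho_{t-1}^3}\right),
\]
and each summand is at most the corresponding summand of Eq.~\eqref{eq:zr}.
\item[(b)] $\loss_T\leq-h(s_T)+\E h\Big(\sqrt{V+2+\frac13\ln(1+V)}\,Z\Big)+\ov_T$.
\item[(c)] $\loss_T\leq-h(s_T)+\E h\big(\sqrt{V+10}\,Z\big)+\ov_T$.
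\item[(d)] For any $m\geq1$ and $\gamma\in(0,\frac12)$, there is a deterministic implementation with $O_{m,\gamma}(T^{1/2+\gamma})$ preprocessing and $O_{m,\gamma}(1)$ worst-case time per round such that
\[
\loss_T\leq-h(s_T)+\E h(R_T)+T^{-m}+2\,\ov_T.
\]
\end{itemize}
\end{theorem}

Two comments help to interpret these bounds.
\begin{itemize}
\item By Lipschitzness, raising the variance from $V$ to $V+\kappa$ costs at most $\kappa/\sqrt{2\pi V}$. So for $|g_t|\leq1$ and unit scales, the $O(\log T)$ error of Theorem~\ref{thm:zr} becomes $\frac12\zeta(\frac32)<1.31$ in (a), $O(\log T/\sqrt T)$ in (b), and at most $4/\sqrt T$ in (c).
\item When $|g_t|\leq b_t$, the proofs of (b) and (c) use only the convexity of $h$. They therefore apply to OLO on the domain $\R$, for any convex $h$ with $\E h(s+\sigma Z)<\infty$ for all $s$, where $\sigma^2$ is the variance in the bound. In one dimension, this replaces the variance $\frac\pi2T$ of \cite{MO} by $T+10$.
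\end{itemize}

The next result, proved in Appendix~\ref{app:proofs}, shows in what sense (b)--(d) are optimal.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ for which the following hold.
\begin{itemize}
\item[(i)] For every algorithm and $h\in\calH$, some Boolean sequence has $\loss_T\geq-h(s_T)+\E h(R_T)$. Moreover,
\[
\sup_{h\in\calH}\big(\E h(R_T)-\E h(\sqrt TZ)\big)=\frac1{\sqrt{8\pi T}}+O\Big(\frac1T\Big).
\]
In particular, the number $10$ in Theorem~\ref{thm:main}(c) cannot be replaced by a constant below $1/2$.
\item[(ii)] In setting (b), for every large integer $V$ there is a horizon $T$ such that an adversary with $|g_t|\leq b_t$ can force, against any algorithm,
\[
\loss_T\geq-|s_T|+\E|\sqrt VZ|+c\,\frac{\ln V}{\sqrt V}.
\]
\item[(iii)] Let $T$ be large. Suppose a deterministic algorithm accesses $h$ only by evaluations, and guarantees $\loss_T\leq-h(s_T)+\E h(R_T)+c/T$ for all $h\in\calH$ and all Boolean sequences. Then for some $h$ it makes at least $\sqrt T/8$ evaluations before playing $x_1$.
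\end{itemize}
\end{theorem}

\paragraph{Technical sketch} Central differences make $g_t=\pm b_t$ the worst admissible gradients, and make them equally bad. So no error is incurred in round $t$ if $X_t+b_t\eps\preceq X_{t-1}$. The core of the analysis is the lemma below, which says how much extra variance ensures this relation. Absorbing a coin of size $b$ into a Gaussian of variance $v$ costs $O(b^4/v)$, and these costs sum to a logarithm. Merging it into a second coin of size $O(v^{1/4})$ costs $O(b^4/v^{3/2})$, and these costs sum to a constant.

\begin{lemma}[Absorbing and merging coins]\label{lem:coins}
Let $a,b\geq0$ and $\rho,v>0$.
\begin{itemize}
\item[(i)] If $b\leq\rho$, then $\delta\big(\sqrt{\rho^2-b^2}Z+b\eps,\ \rho Z\big)\leq b^4/(2\rho^3)$.
\item[(ii)] If $b^2\leq v$ and $v'\geq v+b^2+b^4/(3v)$, then $\sqrt vZ+b\eps\preceq\sqrt{v'}Z$.
\item[(iii)] Let $A=(a^4+b^4)^{1/4}$. If $A^2\leq v/2$ and $v'+A^2\geq v+a^2+b^2+2A^2b^4/v^2$, then
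\[
\sqrt vZ+a\eps+b\eps'\preceq\sqrt{v'}Z+A\eps.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $x\in\R$ and let $\Psi=\E G_v(x+a\eps+b\eps')$. We first compute its derivatives, then follow a suitable path for each claim.

\paragraph{Step 1: derivatives} Since $G_v''=2\phi_v$ and $\partial_vG_v=\phi_v$, the derivative of $\Psi$ in $v$ is
\[
I=\E\phi_v(x+a\eps+b\eps'),
\]
and its derivative in $a^2$ is $\E\phi_v(x+aU+b\eps')$. Two integrations by parts give $\E f(a\eps)-\E f(aU)=\frac{a^2}3\E f''(aY)$ for smooth $f$. Hence, in the coordinates $(w,a^4,b^4)$ with $w=v+a^2+b^2$,
\begin{equation}\label{eq:derivs}
\frac{\partial\Psi}{\partial w}=I,\qquad
\frac{\partial\Psi}{\partial(a^4)}=-\frac16\E\phi_v''(x+aY+b\eps),\qquad
\frac{\partial\Psi}{\partial(b^4)}=-\frac16\E\phi_v''(x+a\eps+bY).
\end{equation}
With $z=y/\sqrt v$, we have $\phi_v''(y)=(z^2-1)\phi_v(y)/v$ and $\phi_v''''(y)=(z^4-6z^2+3)\phi_v(y)/v^2$. Therefore
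\begin{equation}\label{eq:hermite}
|\phi_v''|\leq(2\pi)^{-1/2}v^{-3/2},\qquad\phi_v''\geq-\phi_v/v,\qquad\phi_v''''\geq-6\phi_v/v^2.
\end{equation}
Also $\E\phi_v(x+y\eps)=\phi_v(x)e^{-y^2/(2v)}\cosh(xy/v)$. So every symmetric finite measure $\mu$ on $[-l,l]$ satisfies
\begin{equation}\label{eq:cosh}
\int\phi_v(x+y)\,\mu(\mathrm dy)\leq\mu(\R)\,e^{l^2/(2v)}\,\E\phi_v(x+l\eps).
\end{equation}

\paragraph{Step 2: claim (i)} Suppose $b^2\leq\rho^2/2$. Fix $w=\rho^2$ and $a=0$, and integrate Eq.~\eqref{eq:derivs} in the last coordinate from $0$ to $b^4$. The Gaussian variance stays at least $\rho^2/2$, so $\Psi$ changes by at most $2^{3/2}b^4/(6\sqrt{2\pi}\rho^3)\leq b^4/(2\rho^3)$.

Suppose instead $b^2>\rho^2/2$. Conditioning on the sign of $Z$ shows $\eps\preceq\sqrt{\pi/2}\,Z$, as in \cite{MO}. So the distance is at most
\[
\E|Z|\Big(\sqrt{\rho^2+(\pi/2-1)b^2}-\rho\Big)\leq\frac{b^2}{4\rho}\leq\frac{b^4}{2\rho^3}.
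\]

\paragraph{Step 3: claim (ii)} Set $a=0$. For $\tau\in[0,b^4]$, let $b_\tau^4=b^4-\tau$ and $w_\tau=v+b^2+\tau/(3v)$. The Gaussian variance $v_\tau=w_\tau-b_\tau^2$ is at least $v\geq b_\tau^2$. By Eqs.~\eqref{eq:derivs}--\eqref{eq:cosh}, with $I$ evaluated along the path,
\[
\frac{\mathrm d\Psi}{\mathrm d\tau}=\frac I{3v}+\frac16\E\phi_{v_\tau}''(x+b_\tau Y)\geq\frac I{3v}-\frac{\sqrt e\,I}{6v}\geq0.
\]
As $x$ is arbitrary, this proves the claim for the smallest allowed $v'$. Increasing $v'$ preserves it.

\paragraph{Step 4: claim (iii)} We may assume $a\geq b$, since otherwise exchanging the two coins gives a stronger statement. For $\tau\in[0,b^4]$, let
\[
a_\tau^4=a^4+\tau,\qquad b_\tau^4=b^4-\tau,\qquad w_\tau=v+a^2+b^2+2A^2\tau/v^2.
\]
Because $a_\tau\geq b_\tau$, the sum $a_\tau^2+b_\tau^2$ is nonincreasing, so $v_\tau=w_\tau-a_\tau^2-b_\tau^2\geq v$. Put $P=a_\tau\eps+b_\tau Y$ and $P'=a_\tau Y+b_\tau\eps$. Then
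\begin{equation}\label{eq:path}
\frac{\mathrm d\Psi}{\mathrm d\tau}=\frac{2A^2}{v^2}I+\frac16\big(\E\phi_{v_\tau}''(x+P)-\E\phi_{v_\tau}''(x+P')\big).
\end{equation}

We claim that $P'\preceq P$. For $p,q\geq0$,
\[
\E|z+p\eps+q\eps'|=\max\big\{|z|,\ \tfrac12(|z|+p+q),\ \max\{p,q\}\big\}.
\]
Given $|Y|=y$, the variables $P'$ and $P$ correspond to $(p,q)=(a_\tau y,b_\tau)$ and $(a_\tau,b_\tau y)$. Both $p+q$ and $\max\{p,q\}$ are at least as large for the second pair, which proves the claim.

Thus $K(y)=\frac12(\E|P-y|-\E|P'-y|)$ is nonnegative. It is even and supported in $[-l,l]$ with $l=a_\tau+b_\tau$. For smooth $f$ we have $\E f(P)-\E f(P')=\int f''K$. Taking $f(y)=y^2/2$ and using $\E Y^2=\frac15$ gives $\int K=\frac25(a_\tau^2-b_\tau^2)\leq\frac25A^2$. Moreover $l^2\leq\sqrt8A^2\leq\sqrt2\,v$, and $\E\phi_{v_\tau}(x+l\eps)\leq2I$ because two coins agree with probability $\frac12$. By Eqs.~\eqref{eq:hermite} and \eqref{eq:cosh}, the second term of Eq.~\eqref{eq:path} is
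\[
\frac16\int\phi_{v_\tau}''''(x+y)K(y)\diff y\;\geq\;-\frac1{v^2}\cdot\frac{2A^2}5\cdot e^{1/\sqrt2}\cdot2I\;\geq\;-\frac{2A^2}{v^2}I.
\]
So $\Psi$ is nondecreasing along the path, and we conclude as in Step 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)--(c)] We bound a single round for general kernels, then specialize.

\paragraph{Step 1: one round} Write $s=s_{t-1}$ and $b=b_t$, and define
\[
F_t(g)=gx_t+W_t(s+g)-W_{t-1}(s),\qquad\delta_t=\delta(X_t+b\eps',X_{t-1}),
\]
with $\eps'$ independent of $X_t$. By the choice of $x_t$ and Eq.~\eqref{eq:delta},
\[
F_t(b)=F_t(-b)=\E W_t(s+b\eps')-W_{t-1}(s)\leq\delta_t.
\]
Since $F_t$ is convex, $F_t\leq\delta_t$ on $[-b,b]$.

For larger gradients, let $p_t$ be the supremum of the density of $X_t$, or $\infty$ if there is no density. Let $Q_t=\sup_y\Pb(y\leq X_t<y+2b)$ and $\omega_t=\min\{p_t,Q_t/b\}$, with $\omega_t=p_t$ if $b=0$. Using right derivatives, for $y\geq b$,
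\[
F_t'(y)=\E\big[W_t'(s+y)-W_t'(s+bU)\big]=2\int\Pb\big(bU<z-s-X_t\leq y\big)\,\nu(\mathrm dz).
\]
The probability is at most $p_t\E[y-bU]=p_ty$. If $b>0$, it is also at most
\[
Q_t\,\E\Big\lceil\frac{y-bU}{2b}\Big\rceil=Q_t\,\frac{y+b}{2b}\leq\frac{Q_t\,y}b.
\]
So $F_t'(y)\leq2\omega_ty$. Integrating, and treating $g<-b$ symmetrically, gives
\begin{equation}\label{eq:onestep}
F_t(g)\leq\delta_t+\omega_t(g^2-b_t^2)_+,\qquad\forall g\in\R.
\end{equation}
Summing over the rounds,
\begin{equation}\label{eq:telescope}
\loss_T=-W_T(s_T)+\E h(X_0)+\sum_{t=1}^TF_t(g_t),
\end{equation}
and $W_T\geq h$ by Jensen's inequality.

\paragraph{Step 2: setting (a)} Here $\omega_t\leq1/\max\{\sqrt{2\pi}\rho_t,\sqrt{c_t}\}$, and $\delta_t\leq c_t^2/(2\rho_{t-1}^3)$ by Lemma~\ref{lem:coins}(i). Also $F_t(0)\leq0$, since $\rho_tZ\preceq\rho_{t-1}Z$. Convexity therefore improves Eq.~\eqref{eq:onestep} to $F_t(g)\leq\delta_t|g|/b_t$ when $|g|<b_t$. This proves the bound.

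Now compare with Eq.~\eqref{eq:zr}. Our second term is at most $c_t|g_t|/(2\rho_{t-1}^2)$. If $\rho_t\geq\rho_{t-1}/2$, our first term is at most the first term of Eq.~\eqref{eq:zr}. Otherwise $c_t>\frac34\rho_{t-1}^2$. Since $z^2-1\leq\frac34z^3$ for $z\geq0$, our first term is then at most $3|g_t|^3/(4c_t)\leq|g_t|^3/\rho_{t-1}^2$.

\paragraph{Step 3: setting (b)} We have $b_t^2\leq1\leq v_t$ and
\[
v_{t-1}-v_t-b_t^2=\frac13\ln\frac{1+V_t+b_t^2}{1+V_t}\geq\frac{b_t^2}{3(V_t+2)}\geq\frac{b_t^4}{3v_t}.
\]
So $\delta_t=0$ by Lemma~\ref{lem:coins}(ii). Also $\omega_t\leq(2\pi v_t)^{-1/2}\leq(V_t+1)^{-1/2}$. The bound follows from Eqs.~\eqref{eq:onestep} and \eqref{eq:telescope}.

\paragraph{Step 4: setting (c)} Let $y=\sqrt{V_t+1}$. As all scales are at most $1$, we have $a_t^2\leq y$, and also $a_{t-1}^2\leq y$ if $t\geq1$. Since $9-8/\sqrt3>4$,
\begin{equation}\label{eq:vt}
v_t\geq y^2-y+3\geq\max\Big\{2y,\ \frac{y^2+3}{\sqrt2}\Big\},\qquad\text{where }y^2+3=V_t+4.
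\end{equation}
Hence for $t\geq1$ we have $a_{t-1}^2\leq v_t/2$ and
\[
(v_{t-1}+a_{t-1}^2)-(v_t+a_t^2+b_t^2)=\int_{V_t}^{V_t+b_t^2}\frac{4\diff u}{(u+3)^{3/2}}\geq\frac{4b_t^2}{(V_t+4)^{3/2}}\geq\frac{2a_{t-1}^2b_t^4}{v_t^2}.
\]
Lemma~\ref{lem:coins}(iii) with $A=a_{t-1}$ gives $\delta_t=0$. Again $\omega_t\leq(2\pi v_t)^{-1/2}\leq(V_t+1)^{-1/2}$.

Finally, Eq.~\eqref{eq:vt} at $t=0$ gives $a_0^2\leq v_0$ and $a_0^4/(3v_0)<1$, while $v_0+a_0^2\leq V+9$. So $X_0\preceq\sqrt{V+10}\,Z$ by Lemma~\ref{lem:coins}(ii). Eqs.~\eqref{eq:onestep} and \eqref{eq:telescope} complete the proof.
\end{proof}

\begin{remark}
Chaining the comparisons in Step 4 and rescaling gives, for all real $b_1,\ldots,b_T$,
\begin{equation}\label{eq:cx}
\sum_{t}b_t\eps_t\;\preceq\;\Big(\sum_tb_t^2+10\max_tb_t^2\Big)^{1/2}Z.
\end{equation}
\end{remark}

\section{Application: Matching Cover's Value}\label{sec:cover}

With unit scales, the kernels $X_t=R_{T-t}$ have $\delta_t=0$ and no extra variance. The difficulty is to evaluate the output, since $s_{t-1}$ can be any real number and the kernel changes every round. Two observations resolve this. First, linear interpolation of $h$ on the support of $R_T$ leaves $\E h(R_T)$ unchanged and reduces each round to a finite table. Second, these tables vary smoothly over rounds of the same parity, so few of them need to be stored.

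\subsection{Constant-Time Implementation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Implied constants depend on $m$ and $\gamma$ only. Let
\[
\Lambda=T+2\mathbb Z,\qquad r=\lceil2(m+1)/\gamma\rceil,\qquad M=\lceil8rT^{\gamma/2}\rceil.
\]
Let $L$ be the least positive element of $\Lambda$ with $p:=e^{-L^2/(2T)}\leq2^{-r-4}T^{-m-1}$. Then $L=O(\sqrt{T\log(2T)})$. By Hoeffding's inequality, $\Pb(|R_k|>L)\leq2p$ for all $k\leq T$.

\paragraph{Step 1: interpolating $h$} Let $\tilde h$ agree with $h$ on $\Lambda\cap[-L,L]$ and be linear between these points. Extend it with slope $-1$ to the left of $-L$ and slope $1$ to the right of $L$. Then $\tilde h\in\calH$, $\tilde h\geq h$, and $\E\tilde h(R_T)\leq\E h(R_T)+4Tp$. Up to a constant, $\tilde h(s)=\sum_y\nu_y|s-y|$ for a probability vector $\nu$ on $\Lambda\cap[-L,L]$.

Algorithm~\ref{alg}, run with $\tilde h$, plays $x_t^\circ=-D_{T-t}(s_{t-1})$, where
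\[
D_0(s)=\tfrac12\big(\tilde h(s+1)-\tilde h(s-1)\big),\qquad D_k(s)=\E D_0(s+R_k).
\]
The standard bound $\max_j\Pb(R_k=j)\leq(k+1)^{-1/2}$ gives $\omega_t\leq(V_t+1)^{-1/2}$. By Eqs.~\eqref{eq:onestep} and \eqref{eq:telescope}, every gradient sequence satisfies
\begin{equation}\label{eq:ideal}
\sum_tg_tx_t^\circ\leq-h(s_T)+\E h(R_T)+4Tp+\ov_T.
\end{equation}

\paragraph{Step 2: one table} Let $\hat D_k(s)=\E[D_0(s+R_k)\mid|R_k|\leq L]$. Since $|D_0|\leq1$, we have $\|\hat D_k-D_k\|_\infty\leq4p$. Both functions are continuous and linear between consecutive points of $\Lambda+k+1$. Moreover $\hat D_k(s)=\sign(s)$ for $|s|\geq2L+1$. So a table of $O(L)$ values lets us evaluate $\hat D_k$ anywhere in $O(1)$ time.

To build the table, compute the conditional law of $R_k$ in $O(L)$ time from the ratios
\[
\frac{\Pb(R_k=j+2)}{\Pb(R_k=j)}=\frac{k-j}{k+j+2}
\]
and one normalization. One convolution of length $O(L)$ then gives the table, in $O(L\log(2L))$ time by the fast Fourier transform (FFT).

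\paragraph{Step 3: interpolating in time} Let $2M\leq k\leq T$, and let $\Delta\geq2$ be the largest power of two not exceeding $k/M$. Define the nodes
\[
k_j=\Delta\big(\lfloor k/\Delta\rfloor-j\big)+(k\bmod2),\qquad j\in[0:r-1].
\]
They have the parity of $k$ and satisfy $0\leq k-k_j<(j+1)\Delta$. In particular they lie in $[k/2,k]$. The Lagrange weights $\ell_j=\prod_{i\neq j}\frac{k-k_i}{k_j-k_i}$ obey $|\ell_j|\leq\binom r{j+1}$, so $\sum_j|\ell_j|\leq2^r$. We claim that
\begin{equation}\label{eq:interp}
\Big\|D_k-\sum_j\ell_jD_{k_j}\Big\|_\infty\leq(2r/M)^r\leq\tfrac14T^{-m-1}.
\end{equation}

All these functions have their knots in $\Lambda+k+1$, so it suffices to consider $s\in\Lambda+k+1$. Then $s-y+R_k$ is odd for each $y\in\Lambda$. For odd $n$, the Dirichlet kernel gives
\[
\frac{|n+1|-|n-1|}2=\sign(n)=\frac2\pi\int_0^{\pi/2}\frac{\sin(n\theta)}{\sin\theta}\diff\theta.
\]
Consequently,
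\[
D_k(s)=\sum_y\nu_y\,\frac2\pi\int_0^{\pi/2}\frac{\sin((s-y)\theta)}{\sin\theta}\cos^k\theta\diff\theta,
\]
and the same formula holds for each $k_j$. Substitute $\cos\theta=e^{-u}$, so that $\mathrm d\theta/\sin\theta=\mathrm du/(2\sinh u)$. The Lagrange remainder formula for $\kappa\mapsto e^{-\kappa u}$ yields
\[
\Big|e^{-ku}-\sum_j\ell_je^{-k_ju}\Big|\leq\frac{\prod_j(k-k_j)}{r!}\,u^re^{-ku/2}\leq(\Delta u)^re^{-ku/2}.
\]
Since $\sinh u\geq u$, the left side of Eq.~\eqref{eq:interp} is at most
\[
\frac{\Delta^r}\pi\int_0^\infty u^{r-1}e^{-ku/2}\diff u=\frac{(r-1)!}\pi\Big(\frac{2\Delta}k\Big)^r\leq(2r/M)^r.
\]

\paragraph{Step 4: the implementation} In preprocessing, build $\hat D_k$ for all $k\leq T$ such that either $k<2M$, or $k\in\{i\Delta,i\Delta+1\}$ with $i<2M$ and $\Delta$ a power of two. This includes all the nodes of Step 3. There are $O(M\log(2T))$ tables, so the time and memory are $O(T^{1/2+\gamma})$.

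In round $t$, let $k=T-t$. If $k<2M$, play $-\hat D_k(s_{t-1})$. Otherwise play $-\sum_j\ell_j\hat D_{k_j}(s_{t-1})$, clipped to $[-1,1]$. The value of $\Delta$ is maintained by halving, so a round takes $O(r^2)$ operations. By Steps 2 and 3,
\[
|x_t-x_t^\circ|\leq\tfrac14T^{-m-1}+2^r\cdot4p\leq\tfrac12T^{-m-1}.
\]
Since $|g_t|\leq1+(g_t^2-1)_+$, replacing $x_t^\circ$ by $x_t$ adds at most $\frac12T^{-m}+\ov_T$ to Eq.~\eqref{eq:ideal}. Finally, $4Tp\leq\frac12T^{-m}$.
\end{proof}

By Theorem~\ref{thm:lower}(iii), the exponent $1/2$ in the preprocessing time cannot be lowered when $m>1$.

\subsection{Regret Bounds}

For $|g_t|\leq1$, Theorem~\ref{thm:main}(d) gives
\[
\reg_T(u)\leq h^*(-u)+\E h(R_T)+T^{-m},\qquad\forall u\in[-1,1].
\]
Zhang and Ramdas instantiate their theorem with the absolute value, Huber, log-cosh and soft-thresholded functions. In each of these regret bounds, and in their tradeoff between total loss and uniform regret, the $O(\log T)$ term can now be replaced by $1/\sqrt{8\pi T}+O(1/T)$.

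The difference matters at moderate horizons. Online gradient descent (OGD) with step size $\eta$ has the regret bound $u^2/(2\eta)+\eta T/2$. For $\eta=1/\sqrt T$, the Huber bound of \cite{ZR} saves about $0.075\sqrt T$ over this, but pays $3\sum_{k\leq T}1/k$ on Boolean sequences. It is therefore worse than the OGD bound for every $T\leq10^5$. In contrast, the Huber function satisfies $h^*(-u)=u^2/(2\eta)$ and $h(x)\leq\eta x^2/2$, so $\E h(R_T)\leq\eta T/2$. Our bound keeps the asymptotic saving, and never exceeds the OGD bound by more than $T^{-m}$, for any $T$ and $\eta$.

\section{Conclusion}\label{sec:conclusion}

Every convex Lipschitz tradeoff in one-dimensional OLO can be realized within $T^{-m}$ of Cover's value in constant time per round. For varying scales, discretization costs only an increase in the benchmark variance. This increase is $\Theta(1)$ for known scales and $\Theta(\log V)$ for scales revealed online.

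Several questions remain. The best constant in Eq.~\eqref{eq:cx} lies between $\pi/2-1$, which a single coin requires, and $10$. Our running times count exact real operations, and we have not studied bit complexity. We also have not addressed noisy feedback, unknown horizons or higher dimensions.

\appendix
\section*{Appendix}

\paragraph{Organization} Appendix~\ref{app:related} places our results and techniques in the literature. Appendix~\ref{app:proofs} proves Theorem~\ref{thm:lower}.

\section{Related Works}\label{app:related}

\paragraph{Sharp bounds in OLO} The closest work is \cite{ZR}, which builds on R\"ollin's martingale central limit theorem \cite{Rollin}. We take from it the problem of realizing all tradeoffs efficiently, and the form of a bound that holds against unconstrained adversaries. Heat potentials were used for the uniform regret in \cite{KKW,GHP}. Setting (a) extends the central-difference discretization of \cite{GHP} to general tradeoffs and schedules. The use of the convex order to certify a Gaussian relaxation comes from \cite{MO}, where each coin is compared with a Gaussian separately. Lemma~\ref{lem:coins} gains by exploiting the smoothing already supplied by later rounds.

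\paragraph{Rademacher sums versus Gaussians} For the test function $|x|$, sharp upper bounds in terms of the largest coefficient appear in \cite{Yu} and \cite[Lemma~A.1]{Noise}. Eq.~\eqref{eq:cx} has a correction of the same order with a worse constant, but covers all convex functions. For a fixed payoff, exact error constants for binomial trees are known in option pricing \cite{Walsh}. The expansion in Theorem~\ref{thm:lower}(i) is a uniform statement of that classical type, and its proof uses the Fourier representation of $|x|$ familiar from \cite{Haagerup}. The variable $U$ in Lemma~\ref{lem:coins} is the zero-bias transform of a coin \cite{GR}, and matching additional moments is a standard refinement of Lindeberg's method.

\paragraph{Fast evaluation} Advancing a linear recurrence by many steps with the FFT is a known technique \cite{Ahmad}, as is compressing heat kernels by polynomial approximation \cite{GS}. Section~\ref{sec:cover} combines these ideas to answer adaptively chosen queries in constant time, for arbitrary nonsmooth $h\in\calH$.

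\section{Omitted Proofs}\label{app:proofs}

All three proofs use Cover's observation that every algorithm has zero expected loss when the signs of the gradients are fresh fair coins.

\subsection{The Optimal Constant}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
For independent Rademacher gradients, $\E[\loss_T+h(s_T)]=\E h(R_T)$. This gives the first claim. By Eq.~\eqref{eq:delta}, the supremum in the second claim is $\delta(R_T,\sqrt TZ)$. Define
\[
\Gamma(x)=\E|x+R_T+U|-G_T(x).
\]
By Jensen's inequality, $\E|x+R_T|\leq\E|x+R_T+U|$. Equality holds at the point $x_0\in\{0,1\}$ for which $x_0+T$ is odd, because then $|x_0+R_T|\geq1$. Hence
\[
\Gamma(x_0)\leq\delta(R_T,\sqrt TZ)\leq\sup_x\Gamma(x).
\]
From $|y|=\frac2\pi\int_0^\infty(1-\cos y\theta)\,\theta^{-2}\diff\theta$ we get
\[
\Gamma(x)=\frac2\pi\int_0^\infty\cos(x\theta)\frac{J(\theta)}{\theta^2}\diff\theta,\qquad J(\theta)=e^{-T\theta^2/2}-\cos^T\theta\,\frac{\sin\theta}\theta.
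\]
The integral of $|\cos\theta|^T|\sin\theta|$ over an interval of length $\pi$ is $2/(T+1)$. So the range $\theta\geq\pi/2$ contributes $O(1/T)$, uniformly in $x$. On $[0,\pi/2]$ we have $0\leq J(\theta)\leq e^{-T\theta^2/2}$, since $\cos\theta\leq e^{-\theta^2/2}$. On $[0,1]$, expanding $\ln\cos\theta$ and $\ln(\sin\theta/\theta)$ and using $|1-e^{-q}-q|\leq q^2/2$ for $q\geq0$ gives
\[
J(\theta)=e^{-T\theta^2/2}\Big(\frac{T\theta^4}{12}+\frac{\theta^2}6+O(\theta^4+T\theta^6+T^2\theta^8)\Big).
\]
Therefore
\[
\frac2\pi\int_0^{\pi/2}\frac{J(\theta)}{\theta^2}\diff\theta=\frac2\pi\Big(\frac1{12}+\frac16\Big)\sqrt{\frac\pi{2T}}+O(T^{-3/2})=\frac1{\sqrt{8\pi T}}+O(T^{-3/2}),
\]
and $\int_0^{\pi/2}J=O(T^{-3/2})$. The upper bound follows from $\cos(x\theta)\leq1$, and the lower bound from $\cos(x_0\theta)\geq1-\theta^2/2$.

Finally, if Theorem~\ref{thm:main}(c) held with $\kappa\geq0$ in place of $10$, then $\delta(R_T,\sqrt TZ)\leq\kappa/\sqrt{2\pi T}$ for all $T$. This forces $\kappa\geq1/2$.
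\end{proof}

\subsection{Scales Revealed Online}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Below, $c_i$ and $C_i$ are positive absolute constants. By the central limit theorem, choose $N$ so that the $1$-Wasserstein distance between $R_N/\sqrt N$ and $Z$ is at most $V^{-2}$.

The adversary plays $g_t=\pm b_t$ with fresh fair signs, in epochs $k=V,V-1,\ldots,1$ that each spend one unit of budget. Let $\xi_k$ be the gradient sum before epoch $k$, and let $\xi_0$ be the final sum. If $k\geq V^{2/3}$ and $|\xi_k|\leq\sqrt k/2$, the epoch is \emph{coarse} and has one round of scale $1$. Otherwise it has $N$ rounds of scale $N^{-1/2}$. Rounds of scale $0$ pad the game to length $T=NV$.

For $j\geq1$, let $e_j(x)=\E G_{j-1}(x+\eps)-G_j(x)$. Clearly $|e_1|\leq2$. For $j\geq2$, Eq.~\eqref{eq:derivs} gives
\[
e_j(x)=-\frac16\int_0^1\E\phi''_{j-\sqrt\tau}(x+\tau^{1/4}Y)\diff\tau.
\]
Thus $|e_j|\leq C_1j^{-3/2}$ everywhere. If $j$ is large and $|x|\leq\sqrt j/2$, the argument of $\phi''$ is within $0.6$ standard deviations of zero, so $e_j(x)\geq c_1j^{-3/2}$. With $R_N/\sqrt N$ in place of $\eps$, the difference defining $e_j$ has absolute value at most $V^{-2}$.

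Fix $k$ and $x$. Telescoping $\E G_{j-k}(x+\xi_j)$ from $j=V$ down to $j=k$ shows
\[
\big|\E|x+\xi_k|-G_{V-k}(x)\big|\leq C_1\zeta(3/2)+1=:C_2.
\]
Apply this to $(1-|y|/l)_+=(|y-l|+|y+l|-2|y|)/(2l)$ with $l=\sqrt k/2$. For $V^{2/3}\leq k\leq V$ and large $V$,
\[
\Pb(\text{epoch $k$ is coarse})\geq\E\Big(1-\frac{\sqrt{V-k}\,|Z|}l\Big)_+-\frac{2C_2}l\geq c_2\sqrt{\frac kV}-\frac{4C_2}{\sqrt k}\geq c_3\sqrt{\frac kV}.
\]
Telescoping $\E G_k(\xi_k)$ now gives
\[
\E|s_T|-G_V(0)\geq\sum_{V^{2/3}\leq k\leq V}\frac{c_1c_3}{k\sqrt V}-\frac1V\geq c\,\frac{\ln V}{\sqrt V}.
\]
Since $\E\loss_T=0$, some realization of the signs satisfies the claimed inequality.
\end{proof}

\subsection{Preprocessing}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Fix $g_1=1$ or $g_1=-1$, and average the guarantee over Rademacher $g_2,\ldots,g_T$. The two resulting inequalities give
\[
|x_1+d(h)|\leq\frac cT,\qquad d(h):=\E[\eps\,h(\eps+R_{T-1})]=\frac1T\E[R_Th(R_T)].
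\]
Let $h(y)=y^2/(4\sqrt T)$ for $|y|\leq2\sqrt T$, extended with slopes $\pm1$. Suppose that on this input the algorithm makes fewer than $\sqrt T/8$ evaluations before playing $x_1$.

Consider the disjoint intervals $(y-1,y+1)$ for $y\in(T+2\mathbb Z)\cap[\sqrt T,2\sqrt T-1]$. For large $T$, at least $\sqrt T/4$ of them contain no evaluation point. Replace $h$ by its chord on each of these. The new function $\bar h\in\calH$ produces the same $x_1$, so $|d(\bar h)-d(h)|\leq2c/T$.

On the support of $R_T$, the function $\bar h$ differs from $h$ only at the midpoints of these intervals, where it is larger by $1/(4\sqrt T)$. By Stirling's formula, each midpoint has probability at least $c_0/\sqrt T$ for an absolute constant $c_0>0$. Hence $d(\bar h)-d(h)\geq c_0/(16T)$, which is a contradiction for $c<c_0/32$.
\end{proof}

\end{document}
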